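# I/O Bounds for the Best Tiled Convolution Algorithm in CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known I/O lower bounds for convolution layers fix an algorithm, such as the direct convolution or Winograd algorithm, and optimize its schedule. We fix only the tile size $e\times e$ and the kernel size $r\times r$, and optimize the algorithm as well. In the red-blue pebble game with recomputation, we show that the leading constant of the minimum I/O is an algebraic quantity $\kappa$. The usual Winograd dataflow gives $\kappa\le(e+r-1)^2$. We prove
$$\kappa=(e+r-1)^2-\Theta\big((r-1)^2\big).$$
Thus, for large tiles, Winograd algorithm is optimal in its first two terms and fails to be optimal in the third. In one dimension it is exactly optimal once $e\ge 6(r-1)$. The two-dimensional improvement comes from giving neighboring tiles different interpolation points, placed on algebraic curves. It also saves multiplications without enlarging any input window: over $\mathbb C$, the amortized count for $F(4\times4,3\times3)$ falls from 36 to 32. Finally, if $r\ge e$ and each product serves one tile, then $\kappa=\Theta(er)$, whereas the direct and Winograd dataflows cost $e^2r$ and $\Theta(r^2)$.

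**Keywords:** I/O lower bounds, red-blue pebble game, minimal filtering, bilinear algorithms, dataflow design.

## 1 Introduction

Convolution layers account for most of the work in a convolutional neural network (CNN), and much of their cost is data movement. Fast implementations cut each output channel into $e\times e$ tiles and compute each tile from a small window of the input. The tile size is kept bounded, because the transforms become expensive and inaccurate as it grows [13]. For an $r\times r$ kernel with $r\ge2$, put
$$q=r-1,\qquad n=e+q .$$
A window has $n^2$ entries. Winograd algorithm computes a tile with $n^2$ multiplications, which is the minimum for an isolated tile [18].

Zhang, Xiao and Tan [19] analyzed the I/O of the direct convolution and of Winograd algorithm. They gave a lower bound and a dataflow for each, and tuned the parameters of these dataflows. In their analysis the transform matrices are fixed constants that occupy no memory. This suggests tuning the matrices too. *Among all algorithms with the same tiles and windows, which one moves the least data? In particular, is minimal filtering also minimal in I/O?*

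Consider a layer with $P$ tiles, $C_{in}$ input channels and $C_{out}$ output channels, and a fast memory of $S$ words. Our contributions are the following.

- We prove that the minimum I/O over all tiled algorithms and schedules is $(2+o(1))\,\kappa PC_{in}C_{out}/\sqrt S$ for large layers. The number $\kappa$ is defined by a problem with one channel and no memory (Theorems 4.4 and 5.1).
- We prove $\kappa\ge n^2-6q^2-3q$. In one dimension we prove $\kappa=n$ for $e\ge6q$ (Theorem 4.7).
- We construct tiled algorithms of cost $n^2-\Omega(q^2)$ over $\mathbb R$ and $\mathbb C$. Over $\mathbb C$ and for $e\ge r$, they need $n^2-q^2$ multiplications per tile, and at least $n^2-2q^2$ are necessary (Theorems 4.8, 5.4 and 5.6).
- For large kernels, we determine $\kappa$ up to a constant factor when each product serves one tile (Theorems 4.9 and 5.7).

## 2 Background

We write $[m]=\{0,\dots,m-1\}$. A word holds one element of the field $\mathbb F$, which is $\mathbb R$ or $\mathbb C$.

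### 2.1 Red-blue Pebble Game

The game of Hong and Kung [10] is played on a directed acyclic graph (DAG) with $S$ red pebbles and any number of blue pebbles. A *load* puts a red pebble on a blue vertex, and a *store* puts a blue pebble on a red vertex. A vertex whose predecessors are all red may be *computed*, which makes it red. Pebbles may be removed at any time.

A complete calculation starts with blue pebbles on the inputs only and ends with blue pebbles on all outputs. Its I/O $Q$ is the number of loads and stores. Recomputation is allowed.

### 2.2 Direct Convolution

A layer of stride one computes
$$y_{k,\omega}=\sum_{i\in[C_{in}]}\ \sum_{j\in[r]^2}g_{i,k,j}\,x_{i,\omega+j}.$$
The tiles are indexed by a rectangle $\Omega=[m_1]\times[m_2]$, and $P=|\Omega|$. *Tile* $p$ consists of the output positions $ep+[e]^2$. Its *window* consists of the input positions $ep+[n]^2$.

Consider a single channel. We identify a position $\omega$ with the monomial $s^{\omega_1}t^{\omega_2}$, and a linear form $\sum u_\omega x_\omega$ with the polynomial $u$ that has the same coefficients. Let $\mathcal P_m$ be the space of polynomials of degree less than $m$ in each variable.

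A *term* $(u,v,w)$ is a product $u(x)v(g)$ of linear forms that is added to each output $\omega$ with coefficient $w_\omega$. Write $w(f)=\sum w_\omega f_\omega$. As a form in $x$, the sum $\sum f_\omega y_\omega$ corresponds to the polynomial $fg$. Hence a list of terms computes the convolution exactly when
$$fg=\sum_{(u,v,w)}w(f)\,v(g)\,u \tag{1}$$
for all $g\in\mathcal P_r$ and all $f$ supported on the output positions. The direct convolution uses the products $x_{\omega+j}g_j$.

### 2.3 Winograd Algorithm

Put $X=s^e$ and $Y=t^e$, and write $f=\sum_pX^{p_1}Y^{p_2}f_p$ with $f_p\in\mathcal P_e$. A set of $n^2$ points is *unisolvent* if no nonzero element of $\mathcal P_n$ vanishes on it. For each tile, choose a unisolvent set $Z_p$, with Lagrange polynomials $L_{p,z}\in\mathcal P_n$. Interpolating $f_pg$ gives
$$fg=\sum_{p}\sum_{z\in Z_p}f_p(z)\,g(z)\,X^{p_1}Y^{p_2}L_{p,z}. \tag{2}$$
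Winograd algorithm $F(e\times e,r\times r)$ is the case in which all the $Z_p$ are the same $n\times n$ grid.

## 3 Motivation

### 3.1 Challenges for I/O Lower Bounds

I/O is not determined by the number of multiplications. The direct convolution has many products, but they share their operands and accumulators. A bound for all algorithms must allow every such trade.

The classical proof of minimality says that the input forms of a tile must span its $n^2$-dimensional window. Since windows overlap, the same argument on a whole image gives only about $e^2$ per tile.

### 3.2 Challenges for Better Dataflows

Each value in an overlap belongs to several windows, and one would like to pay for it once. The usual transforms prevent this, because they mix the overlap with the interior of the window. For large tiles, no regrouping of their products helps (Lemma 5.2).

### 3.3 Basic Idea

We charge $\sqrt{abc}$ to a group of products that needs $a$ input forms, $b$ kernel forms and $c$ accumulators. This charge turns out to give the exact leading constant of the I/O.

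For the lower bound, we discard the overlaps and study multiplication modulo $(s^e,t^e)$. There each long diagonal of a tile forces an extra cost $q$. For the upper bound, we choose $Z_p$ so that some Lagrange polynomials are supported in the corners of the window, where four windows meet.

## 4 Lower Bound Theory

### 4.1 Tiled Algorithms and Their Cost

**Definition 4.1.** A term $(u,v,w)$ *feeds* the tiles that meet the support of $w$. It is *local* if $u$ is supported in the window of every tile that it feeds. It is *private* if it is local and feeds at most one tile.

We allow DAGs with three kinds of vertices: linear forms in $x$, linear forms in $g$, and bilinear vertices. The first two kinds are called linear. Each non-input vertex is either a linear combination of at most two vertices of one kind, or the product of a form in $x$ and a form in $g$. As in [19], constants are free.

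In a calculation, we regard every compute move as creating a new vertex. Each executed product then enters each output with a definite coefficient, namely the total weight of the paths between them. The calculation is *local* if each executed product

- has the form $u(x_i)\,v(g_{i,k})$ for some pair of channels $(i,k)$, and
- enters only outputs of channel $k$, with a coefficient vector $w$ such that $(u,v,w)$ is local.

*Private* calculations are defined in the same way.

Every pebbling of either DAG in [19] is private. Different tiles and different kernels may use different algorithms. Methods that mix channels inside a product, such as Strassen's, are outside the model.

**Definition 4.2.** A *scheme* is a list of terms satisfying (1), partitioned into groups. A group has *format* $(a,b,c)$ if its $u$'s, $v$'s and $w$'s span spaces of dimensions $a$, $b$ and $c$. Its *cost* is $\sqrt{abc}$, and the cost of the scheme is the sum over its groups.

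Let $\kappa_{loc}$ and $\kappa_{priv}$ be the infima of the cost per tile, over all $\Omega$ and all schemes of local or of private terms respectively. Let $\rho$ be the infimum of the number of local terms per tile. Then $\kappa_{loc}\le\kappa_{priv}$ and $\kappa_{loc}\le\rho$. A statement about $\kappa$ applies to both classes.

Winograd algorithm with singleton groups costs $n^2$ per tile. The direct convolution, taken as one group, has $b=r^2$, $c=e^2P$ and $a=(1+o(1))e^2P$. Its cost per tile tends to $e^2r$.

### 4.2 From Cost to I/O

**Lemma 4.3.** A complete calculation with I/O $Q$ can be cut into at most $Q/(2S)+1$ segments with the following property. If the input forms, kernel forms and coefficient vectors of the products in a segment span dimensions $a$, $b$ and $c$, then $a+b+c\le3S$.

*Proof.* During a segment, keep track of the sum of four numbers:

1. the linear vertices that were red at its start;
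2. its loads of linear vertices so far;
3. its stores of bilinear vertices so far;
4. the bilinear vertices that are currently red.

The sum starts at no more than $S$, and a move raises it by at most one. Close the segment when the sum reaches $3S$. Suppose that $L$ segments are closed, and let the remaining moves form one more.

Add the sums of the closed segments. Items 2 and 3 contribute at most $Q$. Item 4 of one segment and item 1 of the next total at most $S$, and item 1 of the first segment is zero. Thus $3SL\le Q+SL$, so $L\le Q/(2S)$.

Every linear vertex used in a segment lies in the span of those counted in items 1 and 2. These items therefore bound $a+b$.

Now follow a path from a product of the segment to an output, and let $\xi$ be its last vertex computed in the segment. Then $\xi$ is stored during the segment or is red at its end. Let $w_\xi$ be the vector of total weights of the paths from $\xi$ to the outputs that contain no further vertex of the segment. The coefficient vector of each product of the segment is a combination of these $w_\xi$. So items 3 and 4 bound $c$. ∎

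**Theorem 4.4.** Every local or private calculation satisfies, with the corresponding $\kappa$,
$$Q\ge\frac{2\kappa\,PC_{in}C_{out}}{\sqrt S}-2S .$$

*Proof.* Fix $(i,k)$ and set all other kernels to zero. This shows that the products involving $g_{i,k}$, grouped by segment, form a scheme. Its cost is at least $\kappa P$.

Fix a segment. Let $a_i$, $b_{i,k}$ and $c_k$ be the dimensions spanned by its input forms in channel $i$, its forms in $g_{i,k}$, and its coefficient vectors in channel $k$. Different channels use disjoint coordinates, so these numbers sum to $a$, $b$ and $c$ respectively. By the Cauchy–Schwarz inequality, the groups of this segment have total cost at most
$$\sum_{i,k}\sqrt{a_ib_{i,k}c_k}\le\Big(\sum_{i,k}b_{i,k}\Big)^{1/2}\Big(\sum_{i,k}a_ic_k\Big)^{1/2}=\sqrt{abc}\le S^{3/2}.$$
Summing over the segments gives $\kappa PC_{in}C_{out}\le(Q/(2S)+1)S^{3/2}$. ∎

### 4.3 I/O Lower Bounds for Large Tiles

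Let $\mathcal A=\mathbb F[s,t]/(s^e,t^e)$, with monomial basis $[e]^2$. A *truncated scheme* is a grouped list of terms that satisfies (1) in $\mathcal A$, for $f\in\mathcal A$ and $g\in\mathcal P_r$. We first remove the interaction between tiles.

**Lemma 4.5.** A scheme of local terms on $P$ tiles yields $P$ truncated schemes. Their total cost and their total number of terms are at most those of the original scheme.

*Proof.* Call the set of positions $ep+[e]^2$ *block* $p$, and let $u^p$ and $w^p$ be the restrictions of $u$ and $w$ to it. In (1), take $f$ supported on block $p$ and keep only the coefficients in that block. After translation, the terms $(u^p,v,w^p)$ form a truncated scheme. We retain only the terms that *survive at* $p$, meaning that $u^p\ne0$ and $w^p\ne0$.

Order the blocks coordinatewise, and suppose that a term survives at $p$. Its $u$ lies in window $p$, so it is supported on blocks $\ge p$. Every tile that the term feeds has a window meeting block $p$, so its $w$ is supported on blocks $\le p$. In particular, no term survives at two different blocks. This proves the claim on the number of terms.

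Consider a group of format $(a,b,c)$, and let $(a_p,b_p,c_p)$ be the format of its restriction to $p$. For each $p$, choose $a_p$ surviving terms whose $u^p$ are independent. The unrestricted $u$'s of all chosen terms are then independent. Indeed, a nontrivial relation, restricted to a minimal $p$ that occurs in it, would be a relation among the chosen $u^p$. So $\sum a_p\le a$.

The same argument with a maximal $p$ gives $\sum c_p\le c$. Since $b_p\le b$, the Cauchy–Schwarz inequality gives $\sum_p\sqrt{a_pb_pc_p}\le\sqrt{abc}$. ∎

Order monomials by total degree, and break ties lexicographically. For a space $\Phi$ of polynomials, let $\operatorname{in}(\Phi)$ be the set of smallest monomials of its nonzero elements. Gaussian elimination gives $|\operatorname{in}(\Phi)|=\dim\Phi$. For $D\subseteq[e]^2$, put
$$\partial D=\big((D+[r]^2)\cap[e]^2\big)\setminus D .$$

**Lemma 4.6.** Let $\Phi_0\subseteq\mathcal A$ have codimension at most $\tau$, and let $U\subseteq\mathcal A$ have dimension at most $\sigma$. Suppose that
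$$fg\equiv\sum_{l=1}^m w_l(f)v_l(g)u_l\pmod U\qquad(f\in\Phi_0,\ g\in\mathcal P_r). \tag{3}$$
Fix $d$, and call a monomial *low* if its degree is less than $d$ and *high* otherwise. Then some $D\subseteq[e]^2$ omits at most $\tau$ low monomials, contains at most $\sigma$ high monomials, and satisfies
$$m+\tau+\sigma\ge e^2+|\partial D| .$$

*Proof.* Let $N$ be the span of the high monomials, and let $N_0=N\cap\Phi_0$. Choose a maximal set $I$ of indices for which the forms $w_l$ are independent on $N_0$. Define
$$\Phi=\{f\in\Phi_0: w_l(f)=0\text{ for all }l\in I\},\qquad D=\operatorname{in}(\Phi).$$
The chosen forms map $N_0$ onto $\mathbb F^I$. Hence $\dim\Phi=\dim\Phi_0-|I|$ and $\Phi+N_0=\Phi_0$.

The number of low monomials in $D$ is the dimension of the image of $\Phi$ in $\mathcal A/N$. This image equals that of $\Phi_0$, so at most $\tau$ low monomials are omitted.

The number of high monomials in $D$ is $\dim(\Phi\cap N)$. By the maximality of $I$, every $w_l$ vanishes on $\Phi\cap N$. Taking $g=1$ in (3) gives $\Phi\cap N\subseteq U$, so this number is at most $\sigma$.

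Let $\Psi$ be the span of the products $fg$ with $f\in\Phi$ and $g\in\mathcal P_r$. Multiplying by monomials shows that $\operatorname{in}(\Psi)\supseteq D\cup\partial D$. By (3), $\dim\Psi\le m-|I|+\sigma$. Therefore
$$|\partial D|\le\dim\Psi-\dim\Phi\le m+\sigma-\dim\Phi_0\le m+\sigma+\tau-e^2.\qquad∎$$

**Theorem 4.7.** We have $\kappa_{loc}\ge\max\{e^2,\ n^2-6q^2-3q\}$. For one-dimensional convolution with $e\ge6q$, we have $\kappa_{loc}=\kappa_{priv}=n$.

*Proof.* By Lemma 4.5, it suffices to bound the cost of a truncated scheme. We divide its groups into three classes.

- A group with $b=1$ computes $v(g)M(f)$ for a linear map $M$ of rank at most $\min(a,c)\le\sqrt{ac}$. Rewrite it with $\operatorname{rank}M$ terms. Let $m$ be the total number of terms obtained.
- A group with $b\ge2$ and $c\le a$ costs at least $\sqrt2\,c$. Let $\tau$ be the sum of $c$ over these groups, and let $\Phi_0$ be the common kernel of their $w$'s.
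- A group with $b\ge2$ and $a<c$ costs at least $\sqrt2\,a$. Let $\sigma$ be the sum of $a$ over these groups, and let $U$ be the span of their $u$'s.

Then (3) holds. Put $\gamma=\sqrt2-1$ and apply Lemma 4.6 with $d=e$. We obtain
$$\text{cost}\ \ge\ m+\sqrt2(\tau+\sigma)\ \ge\ e^2+|\partial D|+\gamma(\tau+\sigma). \tag{4}$$

Partition $[e]^2$ into its $2e-1$ diagonals in the direction $(1,1)$. A diagonal of length $\ell$ consists of $\lceil\ell/2\rceil$ low monomials followed by $\lfloor\ell/2\rfloor$ high ones. Charge it $1$ for each of its elements in $\partial D$. Charge it $\gamma$ for each of its low monomials outside $D$ and each of its high monomials in $D$. The charges total at most $|\partial D|+\gamma(\tau+\sigma)$.

We claim that the diagonal is charged at least $\min\{q,\gamma\lfloor\ell/2\rfloor\}$. This is clear if none of its low monomials is in $D$. Otherwise, suppose that $j$ of its high monomials are in $D$. At least $\lfloor\ell/2\rfloor-j$ nonmembers of $D$ follow the first member. The first $q$ such nonmembers, or all of them if there are fewer, lie at most $q$ steps after a member. They are therefore in $\partial D$. The charge is at least $\min\{q,\lfloor\ell/2\rfloor-j\}+\gamma j$, which proves the claim.

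Among the diagonals, $\lfloor\ell/2\rfloor$ takes the value zero at most twice and each positive value at most four times. Also $\sum_{j\ge1}\max\{q-\gamma j,0\}\le q^2/(2\gamma)$. Hence
$$\text{cost}\ \ge\ e^2+(2e-1)q-2q-\frac{2q^2}{\gamma}\ =\ n^2-(3+2\sqrt2)q^2-3q .$$
This is at least $n^2-6q^2-3q$. The bound $e^2$ is immediate from (4).

In one dimension, the definitions and both lemmas hold with $[e]$ in place of $[e]^2$. Take $d=\lceil e/2\rceil$. There is a single diagonal, so the cost is at least $e+\min\{q,\gamma\lfloor e/2\rfloor\}$. This equals $n$ when $e\ge6q$, and Winograd algorithm attains $n$. ∎

**Theorem 4.8.** If $e\ge r$, then $\rho\ge n^2-2q^2$. In one dimension, $\rho=n$ for $e\ge r$.

*Proof.* Apply Lemma 4.5, and then Lemma 4.6 with $\tau=\sigma=0$ and $d=e-q$. The set $D$ is the triangle of all low monomials, and $D+[r]^2\subseteq[e]^2$. To obtain $D+[r]^2$, extend each of the $d$ rows of $D$ by $q$ points, and then extend each of the resulting $d+q$ columns by $q$ points. So $|\partial D|=2dq+q^2$, and $m\ge e^2+2dq+q^2=n^2-2q^2$.

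In one dimension, the choice $d=1$ gives $|\partial D|=q$. ∎

### 4.4 I/O Lower Bounds for Large Kernels

**Theorem 4.9.** We have $\kappa_{priv}\ge er$.

*Proof.* Consider a scheme of private terms. Call a group *narrow* if $r^2a\le e^2bc$, and *wide* otherwise. Let $U$ be the span of the $u$'s of the narrow groups.

Fix an output position $\omega$, and let $f$ be its monomial. By (1), the map $g\mapsto fg\bmod U$ on $\mathcal P_r$ has rank at most the sum of $b$ over the wide groups that feed the tile of $\omega$. Its kernel is isomorphic to $U\cap f\mathcal P_r$, which has dimension at most $|\operatorname{in}(U)\cap(\omega+[r]^2)|$. The rank and the nullity add up to $r^2$.

Now sum over the $e^2P$ positions $\omega$. A monomial lies in at most $r^2$ of the sets $\omega+[r]^2$. A group feeds at most $c$ tiles, because its terms are private. Therefore
$$e^2r^2P\le r^2\sum_{\text{narrow}}a+e^2\sum_{\text{wide}}bc=\sum\min\{r^2a,\ e^2bc\}\le er\sum\sqrt{abc}.\qquad∎$$

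## 5 Near I/O-Optimal Strategy

### 5.1 Methodology

Every scheme can be turned into a dataflow whose leading constant is twice its cost. So Theorem 4.4 is sharp.

**Theorem 5.1.** Fix $e$ and $r$. Let $S$ and both sides of the image tend to infinity, with $\min\{P,C_{in},C_{out}\}/\sqrt S\to\infty$. The minimum I/O of a local or private calculation is
$$(2+o(1))\,\frac{\kappa\,PC_{in}C_{out}}{\sqrt S}.$$

*Proof.* Fix $\varepsilon>0$ and a scheme of cost at most $(\kappa+\varepsilon)|\Omega_0|$ on a rectangle $\Omega_0$. Cover the image by $M=(1+o(1))P/|\Omega_0|$ disjoint translates of $\Omega_0$. Missing inputs are zero, and extra outputs are discarded.

Treat the groups one at a time. For a group of format $(a,b,c)$, choose bases of its three spans. Write the basis input forms of each translate and channel to slow memory, and do the same for the basis forms of each kernel.

Process $\alpha$ translates and $\beta$ output channels together, keeping their $c\alpha\beta$ accumulators in fast memory. For each input channel, load $a\alpha$ input forms and $b\beta$ kernel forms. Form each product from these values, and add it to the accumulators according to the coordinates of its $w$. This needs $O(1)$ further words. After the last input channel, store the accumulators. A final pass combines them into outputs.

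The executed terms are those of the scheme, so the calculation is in the required class. For a suitable $S'=S-O(\sqrt S)$, the data fit in fast memory if we take
$$\alpha=\Big\lfloor\sqrt{S'b/(ac)}\Big\rfloor,\qquad\beta=\Big\lfloor\sqrt{S'a/(bc)}\Big\rfloor .$$
The number of loads in the main loop is then
$$\Big\lceil\frac M\alpha\Big\rceil\Big\lceil\frac{C_{out}}\beta\Big\rceil C_{in}(a\alpha+b\beta)=(2+o(1))\,MC_{in}C_{out}\sqrt{abc/S}.$$
All other I/O is $O(MC_{in}+C_{in}C_{out}+MC_{out})$, which is of lower order. Sum over the groups and let $\varepsilon\to0$. Theorem 4.4 gives the matching lower bound. ∎

The same proofs of Theorems 4.4 and 5.1 apply in one dimension. For the direct convolution, the balance $a\alpha\approx b\beta$ is the optimality condition "$xy=Rz$" of [19]. For Winograd algorithm with singleton groups, the dataflow is the batched matrix multiplication of [13].

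### 5.2 Dataflow Design for Large Tiles

We first check that an improvement needs new transforms.

**Lemma 5.2.** If $e\ge6q$, every grouping of the terms of Winograd algorithm costs at least $n^2$ per tile.

*Proof.* Let $G$ be an $e\times e$ subgrid of the interpolation grid, and consider the terms of all tiles with $z\in G$. Their $w$'s are independent, since the values on $G$ are coordinates on $\mathcal P_e$. The Lagrange polynomials at $G$ are one fixed polynomial times a basis of $\mathcal P_e$. The spaces $X^{p_1}Y^{p_2}\mathcal P_e$ have disjoint supports, so the $u$'s are independent too.

Take a group of $m$ terms. If its points lie in one subgrid $G$, then $a=c=m$. Otherwise its points take more than $e$ values in one coordinate, so $b\ge r\ge2$. Averaging over $G$ gives $a,c\ge(e/n)^2m\ge(6/7)^2m$. Since $2(6/7)^4>1$, the group costs at least $m$ in both cases. ∎

Our strongest construction is over $\mathbb C$ and assumes $q\le e$. Call a point of $\mathbb Z^2$ even or odd according to the sum of its coordinates. Define
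$$(h_p,h'_p)=\begin{cases}(1+XY,\ X-Y)&\text{if }p\text{ is even},\\(X+Y,\ 1-XY)&\text{if }p\text{ is odd}.\end{cases}$$
Choose a $q\times q$ grid $A$ of points $(s,t)$ with $(X,Y)=(1,1)$, and a $q\times q$ grid $A'$ with $(X,Y)=(1,-1)$. For every $p$, the pair $(h_p,h'_p)$ equals $(2,0)$ on $A$ and $(0,2)$ on $A'$. For a point $z$ of a $q\times q$ grid, let $\ell_z\in\mathcal P_q$ be its Lagrange polynomial within that grid.

**Lemma 5.3.** For every $p$, there is a unisolvent set $Z_p\supseteq A\cup A'$ such that
$$L_{p,z}=\tfrac12h_p\ell_z\quad(z\in A),\qquad L_{p,z}=\tfrac12h'_p\ell_z\quad(z\in A').$$

*Proof.* Let $\iota^2=-1$. The equations $h_p=h'_p=0$ have two solutions $(X,Y)$. They are $\pm(\iota,\iota)$ for even $p$ and $\pm(\iota,-\iota)$ for odd $p$. Each solution corresponds to an $e\times e$ grid of points $(s,t)$. Let $\Gamma$ be the union of these two grids.

We claim that the elements of $\mathcal P_n$ vanishing on $\Gamma$ form the space
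$$K=h_p\mathcal P_q\oplus h'_p\mathcal P_q .$$
Write $\phi\in\mathcal P_n$ as $\sum_{j\in[e]^2}s^{j_1}t^{j_2}\phi_j(X,Y)$. No nonzero element of $\mathcal P_e$ vanishes on an $e\times e$ grid. So $\phi$ vanishes on $\Gamma$ exactly when every $\phi_j$ vanishes at both solutions. Since $n\le2e$, each $\phi_j$ has degree at most one in each variable.

If $j\notin[q]^2$, then $\phi_j$ involves at most one variable. The two solutions differ in both coordinates, so $\phi_j=0$. If $j\in[q]^2$, the two conditions on $\operatorname{span}\{1,X,Y,XY\}$ leave exactly $\operatorname{span}\{h_p,h'_p\}$. This proves the claim, and $\dim K=2q^2$.

The evaluations at $\Gamma$ therefore have rank $n^2-2q^2$. Choose that many points of $\Gamma$ with independent evaluations, and add $A\cup A'$ to obtain $Z_p$. An element of $\mathcal P_n$ vanishing on $Z_p$ has the form $h_p\psi+h'_p\psi'$ with $\psi,\psi'\in\mathcal P_q$. Its values on $A$ force $\psi=0$, and its values on $A'$ force $\psi'=0$. So $Z_p$ is unisolvent. Each polynomial in the statement is $1$ at $z$ and $0$ on the rest of $Z_p$. ∎

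**Theorem 5.4.** Over $\mathbb C$, if $q\le e$, then
$$\kappa_{priv}\le n^2-(2-\sqrt2)\,q^2\qquad\text{and}\qquad\kappa_{loc}\le\rho\le n^2-q^2 .$$

*Proof.* Use (2) with the sets of Lemma 5.3, on $\Omega=[m]^2$ with $m$ odd. Call the points of $p+\{0,1\}^2$ the *corners* of tile $p$. In total there are $(m+1)^2/2$ corners of each parity. For a corner $\nu$ and a point $z\in A\cup A'$, put
$$u_{\nu,z}=X^{\nu_1}Y^{\nu_2}\ell_z .$$
For $z\in A$, the input form $X^{p_1}Y^{p_2}L_{p,z}$ is a combination of the forms $u_{\nu,z}$ at the two even corners of $p$. This holds for both parities of $p$. For $z\in A'$, the same is true with the two odd corners.

For each $z\in A\cup A'$, put the terms of all tiles at $z$ into one group. It has $a\le(m+1)^2/2$, $b=1$ and $c=m^2$. Leave the other terms as singletons. The total cost is at most
$$(n^2-2q^2)m^2+2q^2\cdot\frac{m(m+1)}{\sqrt2}.$$
Dividing by $m^2$ and letting $m\to\infty$ gives the first bound.

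For the second bound, expand these input forms and collect the expression by corners. Each corner $\nu$ gives $q^2$ terms of the form
$$\Big(\tfrac12\sum_{p\text{ with corner }\nu}\pm f_p(z)\Big)\,g(z)\,u_{\nu,z}.$$
The form $u_{\nu,z}$ is supported in $e\nu+[q]^2$, which lies in the window of every tile with corner $\nu$. So these terms are local. The total number of terms is $(n^2-2q^2)m^2+q^2(m+1)^2$. ∎

A smaller saving is possible over $\mathbb R$, with one curve per tile and no restriction on $e$.

**Lemma 5.5.** Let $h$ have degree exactly $e$ in each variable. Suppose that $h$ is a product of distinct irreducible factors, each with infinitely many zeros in $\mathbb F^2$. Let $A$ be a $q\times q$ grid that contains no zero of $h$. Then some unisolvent set containing $A$ has the Lagrange polynomial $h\ell_z/h(z)$ at each $z\in A$.

*Proof.* By Bézout's theorem, a polynomial that vanishes at all zeros of $h$ in $\mathbb F^2$ is divisible by each factor, and hence by $h$. Within $\mathcal P_n$, such polynomials form the space $h\mathcal P_q$, of dimension $q^2$. Choose $n^2-q^2$ zeros of $h$ with independent evaluations, and add $A$. An element $h\psi$ of $h\mathcal P_q$ vanishes on $A$ only if $\psi=0$, so the set is unisolvent. The stated polynomials take the required values. ∎

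**Theorem 5.6.** Over $\mathbb R$ or $\mathbb C$, we have $\kappa_{priv}\le n^2-(1-\sqrt3/2)\,q^2$.

*Proof.* Take $\Omega=[2]^2$, and assign to its four tiles the polynomials
$$h_{00}=Y-X+XY,\quad h_{10}=1-Y-XY,\quad h_{11}=1+X-Y,\quad h_{01}=XY-X-1 .$$
They satisfy
$$h_{00}+Xh_{10}+XYh_{11}+Yh_{01}=0. \tag{5}$$

None of them is divisible by $s$ or $t$. After division by a monomial and inversion of some variables, each becomes $\pm1\pm s^e\pm t^e$, with signs that are not all equal. Such a polynomial is irreducible, since it defines a smooth projective plane curve. It also has infinitely many zeros with positive coordinates. So Lemma 5.5 applies to all four, with one grid $A$ that avoids their zeros.

For each $z\in A$, group the four terms at $z$. By (5), this group has $a\le3$, $b=1$ and $c=4$. With the other terms as singletons, the four tiles cost at most $4(n^2-q^2)+\sqrt{12}\,q^2$. ∎

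For $e=2$, multiplications can be saved with rational constants. Use Lemma 5.5 with $h=1-s^2t^2$ on even tiles and $h=s^2-t^2$ on odd tiles. The factors $1\pm st$ and $s\pm t$ have infinitely many rational zeros, and both choices of $h$ involve only even corners. Collecting by corners as in Theorem 5.4 gives $n^2-q^2/2$ local terms per tile in the limit. For $F(2\times2,3\times3)$ this is 14 in place of 16.

### 5.3 Dataflow Design for Large Kernels

Here we use the kernel splitting known from fast FIR filtering [14].

**Theorem 5.7.** If $r\ge e$, then $\kappa_{priv}\le16\,er$.

*Proof.* Let $m=\lfloor r/e\rfloor$. Cut the kernel at the multiples of $e$, so that $g=\sum_jX^{j_1}Y^{j_2}g_j$. The pieces have at most four shapes, with multiplicities at most $m^2$, $m$, $m$ and $1$.

For a shape $r_1\times r_2$, interpolate all products $f_pg_j$ on one grid of $(e+r_1-1)\times(e+r_2-1)$ points. The resulting terms
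$$f_p(z)\,g_j(z)\,X^{p_1+j_1}Y^{p_2+j_2}L_z$$
are private. Group them by shape and by $z$.

Within a group, the input form depends only on $p+j$. On a large square $\Omega$ we therefore have $a=(1+o(1))P$ and $c=P$, while $b$ is the multiplicity of the shape. The limiting cost per tile is at most $(2e-1)^2(m+2\sqrt m+1)\le16\,er$. ∎

## 6 Evaluation

Our evaluation is analytical. Combining Sections 4 and 5 with the bound $\kappa_{priv}\le n^2$ gives the main result.

**Theorem 6.1.** For all $e\ge1$ and $r\ge2$, over $\mathbb R$ or $\mathbb C$,
$$n^2-6q^2-3q\ \le\ \kappa_{loc}\ \le\ \kappa_{priv}\ \le\ n^2-\Big(1-\frac{\sqrt3}2\Big)q^2,$$
$$e\max\{e,r\}\ \le\ \kappa_{priv}\ \le\ 16\,e\max\{e,r\}.$$
Over $\mathbb C$ with $e\ge r$, we also have $n^2-2q^2\le\rho\le n^2-q^2$.

In the expansion $n^2=e^2+2eq+q^2$, the first two terms are thus unavoidable as $e/q\to\infty$, and the third can always be improved. When $r\gg e\gg1$, the direct and Winograd dataflows exceed the private optimum by factors of order $e$ and $r/e$ respectively.

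Table 1 lists costs per tile. The Winograd column and the last column are also amortized multiplication counts.

| $(e,r)$ | Direct | Winograd | Private, $\mathbb R$ | Private, $\mathbb C$ | Local, $\mathbb C$ |
|---|---|---|---|---|---|
| (2,3) | 12 | 16 | 15.46 | 13.66 | 12 |
| (4,3) | 48 | 36 | 35.46 | 33.66 | 32 |
| (6,3) | 108 | 64 | 63.46 | 61.66 | 60 |
| (4,5) | 80 | 64 | 61.86 | 54.63 | 48 |

*Table 1. The leading term of the I/O is the entry times $2PC_{in}C_{out}/\sqrt S$.*

The figures apply when the numbers of tiles and channels are large compared with $\sqrt S$. The last two columns assume complex data, with one complex number per word. At these small tile sizes, Theorem 4.7 is far from the upper bounds. We have not measured running time or numerical accuracy.

## 7 Related Work

Demmel and Dinh [9] and Chen, Han and Wang [6] proved I/O lower bounds for the direct convolution. Chen et al. [5] gave explicit constants. At stride one, their small-filter bound is the case $e=1$ of Theorems 4.4 and 4.9.

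The closest work is that of Zhang, Xiao and Tan [19], from which we take the setting. In our normalization their Winograd bound has order $ern$. Its proof counts separate transform vertices for each pair of a tile and a kernel, so it does not cover dataflows that share transformed values.

Solomonik, Demmel and Hoefler [16] and Ju, Zhang and Solomonik [12] bound the communication of a given bilinear algorithm, without recomputation, through the ranks of subsets of its forms. Our formats are these three ranks. Bilardi and De Stefani [3] allow recomputation for Toom–Cook multiplication. These results concern prescribed algorithms, whereas ours also optimize over the terms. The proof of Theorem 4.4 follows the segment method for matrix multiplication [10, 11], whose sharp constant 2 appears in [15]. A scheme is a block term decomposition in the sense of De Lathauwer [8], with a particular cost function.

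Lemma 4.6 adapts the substitution method of Alder and Strassen [1], and Bläser's use of powers of the radical [4], to groups of terms. It is known that unisolvent sets give minimal algorithms for polynomial multiplication; see [17] for a recent treatment of their structure. Our contribution there is to coordinate these sets across overlapping tiles. The resulting contrast between one and two dimensions resembles the strict submultiplicativity of tensor rank found by Christandl, Jensen and Zuiddam [7] and studied geometrically in [2].

## 8 Conclusion

We reduced the minimum I/O of a tiled convolution layer to the cost of a single-channel decomposition, and bounded that cost over all tiled algorithms. For large tiles, minimal filtering is I/O-optimal in one dimension. In two dimensions it misses the optimum by $\Theta((r-1)^2)$ per tile, and interpolation points that vary between tiles recover a constant fraction of the difference.

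The exact coefficient of $(r-1)^2$ remains open. For multiplications over $\mathbb C$ with $e\ge r$, it lies between 1 and 2. The order of $\kappa_{loc}$ for $r\gg e$ is also open.
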